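\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\bD{\mathbf{D}}
\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}
\def\bZ{\mathbf{Z}}
\def\pa{\mathbf{Pa}}
\def\one{\mathbf{1}}
\newcommand{\indpt}{\perp\!\!\!\perp}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The Price of a Score:\\ Separating Reframed GES from Every Decomposable Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

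\begin{document}
\maketitle

\begin{abstract}
Greedy Equivalence Search (GES) can be guided either by a decomposable score or, in its reframed version, by a measure of conditional dependence. Dropping the score has been regarded as a convenience, and much work has gone into designing nonparametric scores. We prove that no such design can match the reframed algorithm. First, we construct six faithful distributions on three real variables such that no decomposable, score-equivalent score is consistent for all six, whether it is optimized greedily or exactly. The reframed GES is consistent for all of them. Second, we show that where consistent scores do exist, they can be exponentially slower. On a class of strongly faithful networks of $d$ binary variables, the reframed GES recovers the Markov equivalence class from polynomially many samples, whereas every decomposable score needs $\Omega(2^d/d^3)$ samples to succeed with probability noticeably above one half. With four variables, one of which has $k$ states, the two sample complexities are $O(1)$ and $\Theta(k/\log k)$. The lower bounds allow each local score to be an arbitrary randomized function of the data on a node and its parents. They therefore cover likelihood, Bayesian, cross-validated, kernel and neural local scores at once.
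\end{abstract}

\section{Introduction}

Causal discovery seeks the causal relations among a set of variables when only observational data are available. If these relations form a directed acyclic graph (DAG), then under the Markov and faithfulness assumptions the data distribution determines the Markov equivalence class (MEC) of the DAG \citep{spirtes2000}. Constraint-based methods estimate the MEC by deciding conditional independence statements. Score-based methods assign a number to each graph and search for the graph with the best one. Nearly all scores in use are \emph{decomposable}: they are sums of local terms, each computed from the data on one node and its parents. Greedy Equivalence Search (GES) \citep{chickering2002} is built on this property.

It is a long-standing question whether the two approaches really differ in statistical power. \citet{cowell2001} argued that the division is largely illusory, because likelihood scores and cross-entropy tests make the same comparisons. \citet{shen2022} observed that GES needs no score at all. Their \emph{reframed GES} replaces score differences by any estimated measure of conditional dependence, which makes the algorithm easy to use in nonparametric problems. In parallel, other authors have built nonparametric scores for the standard algorithm \citep{huang2018,aragam2024}. This leaves open whether the reframing achieves anything that a sufficiently clever score could not.

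In this paper, we show that it does, and that the gain is unbounded. The reason is that a decomposable score must answer a harder question than the one that was asked. Suppose that one of $W$ and $X$ is a parent of $Y$, and that the other is only a proxy for it. A dependence measure looks at the three variables together and checks which of the two screens off the other. A score has to compute one number from $(W,Y)$ and another from $(X,Y)$, and the larger number must belong to the true parent. In effect it has to measure how much information each candidate carries. We show that this can be impossible, or exponentially expensive, even when every conditional independence statement is easy to decide.

Our main contributions are the following:
\begin{itemize}
\item We give six distributions on three variables for which the standard GES cannot be made consistent by any decomposable, score-equivalent score, while the reframed GES is consistent (Theorem~\ref{thm:six}).
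\item We prove an exponential separation in sample complexity between the reframed GES and all decomposable scores, score-equivalent or not, on strictly positive binary networks (Proposition~\ref{prop:upper} and Theorem~\ref{thm:lower}). The lower bound is tight up to polynomial factors, and up to a constant for a fixed number of variables (Proposition~\ref{prop:entropy}).
\item We prove a decoupling inequality that controls arbitrary scores (Lemma~\ref{lem:decouple}). It bounds the effect of dependence on a comparison of two separately computed statistics, uniformly in the sample size.
\end{itemize}

\section{Background and Related Work}

\subsection{Preliminaries and Notations}

Let $\bV=(X_1,\dots,X_d)$ have distribution $P$, and let $\pa_j^\cG$ be the parents of $X_j$ in a DAG $\cG$. We say that $P$ is \emph{Markov} to $\cG$ if every d-separation in $\cG$ is a conditional independence of $P$. For brevity, we say that $P$ is \emph{faithful} to $\cG$ if the two sets of statements coincide. It is enough to check this for \emph{triples} $(X,Y|\bZ)$, where $X,Y$ are single variables and $\bZ\subseteq\bV\setminus\{X,Y\}$ \citep[Lemma~2.2]{studeny2005}. The \emph{chain} $X_a-X_b-X_c$ is the MEC of $X_a\to X_b\to X_c$.

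The data $\bD$ form a table of $n$ i.i.d.\ rows from $P$, and $\bD_\bZ$ denotes the columns that belong to $\bZ\subseteq\bV$. The \emph{maximal correlation} of two random variables is the largest correlation between a function of the first and a function of the second.

\subsection{Related Work on Causal Discovery}

\citet{chickering2002} proved that GES is consistent when its score is decomposable, score-equivalent and locally consistent. \citet{nandy2018} related score differences to partial correlations in Gaussian and nonparanormal models. \citet{huang2018} proposed local scores based on kernel regression, and \citet{aragam2024} proved the consistency of a Bayesian version of GES for smooth positive densities. The reframed GES, which is our starting point, is due to \citet{shen2022}.

Earlier comparisons of the two approaches fix particular scores and tests. \citet{cowell2001} showed that the two agree for likelihood-based criteria and a given node ordering, and \citet{scutari2019} compared them empirically. \citet{gao2025} showed that a variant of the PC algorithm attains minimax rates for poly-forests, which leaves open whether a score could do as well. To our knowledge, no previous sample complexity bound separates the whole class of decomposable scores from other algorithms.

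\subsection{Related Work on Conditional Independence}

\citet{azadkia2021} introduced a rank-based measure of conditional dependence, called RCD by \citet{shen2022}. Conditional independence cannot be tested uniformly without assumptions \citep{shah2020}, and there are obstructions to pointwise testing as well \citep{boeken2026,sutherland2026}. These results limit all methods alike. Ours hold on classes where testing is easy.

On large alphabets, conditional independence can be tested with polynomially fewer samples than there are cells \citep{canonne2018}. Estimating entropy on $k$ cells takes order $k/\log k$ samples \citep{valiant2011,jiao2015,wu2016}. We borrow moment matching and Poissonization from this literature, a change of measure from \citet{wu2016}, and a choice of interpolation nodes from \citet{spalek2008}. The entropy bounds do not themselves apply to scores, since a score need not estimate anything and need not concentrate. Close in spirit is \citet{kong2026}, who shows that the data processing inequality severely restricts smooth dependence measures and those with unbiased estimators. Our decoupling inequality rests on the tensorization of maximal correlation \citep{witsenhausen1975}.

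\section{Separation in the Large Sample Limit}

\subsection{Standard GES}

We use the notion of decomposability of \citet{chickering2002}, and we also allow randomization.

\begin{definition}[Decomposable score]\label{def:score}
A decomposable score has the form $s(\cG)=\sum_{j}s(X_j|\pa_j^\cG)$, where each local score $s(X_j|\bZ)$ is a measurable real function of $\bD_{\{X_j\}\cup\bZ}$ and of a random seed $\omega$. The seed is independent of $\bD$ and is shared by all local scores. The score is score-equivalent if it is constant on each MEC.
\end{definition}

Larger scores are better. The local functions may be different for each $j$, $\bZ$ and $n$, and they may be designed with full knowledge of the class of candidate distributions. We assume nothing about their form, continuity or computability. Criteria whose terms read columns outside the family of a node, such as those that add precomputed test results to a likelihood, are not decomposable in this sense.

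The standard GES takes a decomposable, score-equivalent score and starts from the empty graph. In its forward phase it repeatedly moves to a best MEC that can be reached by adding one edge to a member of the current MEC, as long as the score strictly increases. Its backward phase does the same with deletions.

We say that the standard GES \emph{recovers} the MEC if it outputs the true MEC however ties are broken. Likewise, \emph{exact maximization} recovers the MEC if all maximizers of the score belong to it. Some convention on ties is needed, since a constant score with an unrestricted tie-breaking rule can imitate any algorithm.

For a score-equivalent score, the gain
\[
J_{ab}=s(X_b|X_a)-s(X_b|\emptyset)
\]
is symmetric in $a$ and $b$, and depends on the data only through these two columns. To succeed, the gains must obey a strict data processing inequality on the sample. Proofs are collected in Appendix~\ref{app:proofs}.

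\begin{lemma}\label{lem:chain}
Let $d=3$ and let the true MEC be the chain $X_a-X_b-X_c$. If $J_{ab}\le J_{ac}$, then neither the standard GES nor exact maximization recovers the MEC.
\end{lemma}

\subsection{Reframed GES}

The reframed GES takes statistics $\hat T(X,Y|\bZ)$ and a threshold. It values the insertion or deletion of an edge $X_i\to X_j$ by $\hat T(X_i,X_j|\bZ)$, where $\bZ$ consists of the other parents of $X_j$. The forward phase performs the insertion of largest value as long as that value is above the threshold. The backward phase performs the deletion of smallest value as long as that value is below it. The proof of correctness uses the data only through the following condition.

\begin{lemma}[{\citealp{chickering2002}; \citealp[Theorem~2]{shen2022}}]\label{lem:ges}
Let $P$ be faithful to $\cG$. Suppose that $\hat T$ is below the threshold on every conditionally independent triple and above it on every other triple. Then the reframed GES outputs the MEC of $\cG$.
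\end{lemma}

Our first theorem shows that this guarantee has no counterpart for the standard algorithm.

\begin{theorem}\label{thm:six}
There are six distributions on $[0,1]^3$, each with uniform marginals and faithful to a chain, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $n$ and every decomposable, score-equivalent score, there is one of the six under which, with probability at least $1/24$, neither the standard GES nor exact maximization recovers the MEC.
\item For every sufficiently small positive threshold, the reframed GES with the RCD estimator recovers the MEC with probability tending to one under each of the six.
\end{enumerate}
\end{theorem}

Hence every sequence of such scores is inconsistent for at least one of the six distributions, even if its designer knows the list. The construction resembles Hilbert's hotel. Two variables share infinitely many binary digits. Three successive losses of information lead to a new pair with the same law as the original, and this can be done twice in such a way that the two new pairs are independent. By Lemma~\ref{lem:chain}, the gain of the original pair would have to exceed the gains of both new pairs, although all three gains have the same distribution.

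These distributions are singular, and they have infinite mutual information. We next turn to strictly positive distributions on finite sets, where consistent scores exist.

\section{Separation in Sample Complexity}

For discrete variables with mass function $p$, we use the measure
\begin{equation}\label{eq:delta}
\Delta(X,Y|\bZ)=\max_{x,y,z}\big|p(x,y,z)\,p(z)-p(x,z)\,p(y,z)\big|,
\end{equation}
where $p(z)=1$ if $\bZ=\emptyset$. It vanishes if and only if $X\indpt Y\mid\bZ$. Each term in \eqref{eq:delta} is $p(z)^2$ times a conditional covariance of two indicators. So $\Delta$ is large when the dependence is visible in at least one context that is not too rare. Conditions of this kind go back to \citet{bresler2013}.

\begin{definition}[$\tau$-strong faithfulness]
For given finite alphabets, $\cF(\tau)$ is the set of distributions that are faithful to some DAG and satisfy $\Delta(X,Y|\bZ)\ge\tau$ for every conditionally dependent triple.
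\end{definition}

This is a quantitative form of the gap that underlies the $\tau$-consistency of \citet{shen2022}. The signal is also strong on the scale of the likelihood: by Pinsker's inequality, each dependent triple has conditional mutual information at least $2\tau^2$. Let $\hat\Delta$ be the value of \eqref{eq:delta} at the empirical distribution.

\begin{proposition}\label{prop:upper}
Let $P\in\cF(\tau)$, $\delta\in(0,1)$ and $n\ge400\,(d+\log(1/\delta))/\tau^2$. Whatever the sizes of the alphabets, the reframed GES with $\hat\Delta$ and threshold $\tau/2$ recovers the MEC with probability at least $1-\delta$.
\end{proposition}

Our lower bound covers both guarantees that one asks of a score: that its maximizer is right, and that its local comparisons are right. Call a score \emph{locally correct} on $\bD$ if, for every triple, $s(Y|\bZ\cup\{X\})-s(Y|\bZ)$ is negative when $X\indpt Y\mid\bZ$ and positive otherwise. This is the finite-sample form of local consistency, on which the correctness proof of the standard GES relies.

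From now on, let $\bV=(W_1,\dots,W_r,X,A,Y)$ with $r\ge1$, so that $d=r+3$. The variables $X,A,Y$ are binary, and $W_l$ has $k_l\ge2$ states. Write $\bW=(W_1,\dots,W_r)$ and $K=k_1\cdots k_r$.

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there are constants $c>0$ and $K_0$ such that the following holds whenever
\[
K\ge K_0,\qquad \tau\le \frac{c}{r^3},\qquad n\le \frac{c\,K}{r^2\log K}.
\]
\begin{enumerate}[label=(\roman*)]
\item For every decomposable score there is a strictly positive $P\in\cF(\tau)$ under which, with probability at least $1/2-\eta$, both of the following occur: the score is not locally correct, and each DAG in the true MEC scores no higher than some DAG to which $P$ is not even Markov.
\item Let $r=1$ and omit $A$. For every decomposable, score-equivalent score there is a strictly positive $P\in\cF(\tau)$, faithful to a chain, under which the standard GES recovers the MEC with probability at most $1/2+\eta$.
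\end{enumerate}
\end{theorem}

A bias-corrected likelihood shows that the dependence on $K$ is the right one.

\begin{proposition}\label{prop:entropy}
There is an absolute constant $C$ with the following property. If $d$ variables have $N$ joint configurations, $\tau\le1$ and $n\ge Cd^7\tau^{-4}N/\log N$, then there is a decomposable, score-equivalent score such that, for every $P\in\cF(\tau)$, with probability at least $0.9$ the score is locally correct and all its maximizers lie in the true MEC.
\end{proposition}

Table~\ref{tab:rates} gives the two extreme cases. Its second row shows that no decomposable score has a guarantee that is uniform over alphabets, even on four variables. The hard graphs in that case are polytrees.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Setting & Reframed GES & Best decomposable score\\
\midrule
$d$ binary variables, $\tau=c/d^3$ & $O(d^7)$ & $\Omega(2^d/d^3)$ and $2^d d^{O(1)}$\\
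One $k$-state and three binary variables, $\tau=c$ & $O(1)$ & $\Theta(k/\log k)$\\
\bottomrule
\end{tabular}
\caption{Samples needed to recover the MEC with probability $0.9$ on all of $\cF(\tau)$, for a small constant $c$. Scores are maximized exactly.}\label{tab:rates}
\end{table}

\begin{remark}
A gap remains if strong faithfulness is defined without reference to $\Delta$. Consider the larger class in which each dependent triple is only required to be at total variation distance at least $\tau/4$ from conditional independence. Theorem~\ref{thm:lower} still applies. The test of \citet[Theorem~1.3]{canonne2018} decides any one triple with probability $2/3$ from $O(N^{6/7}/\tau^2)$ samples. Taking $\hat T$ to be the fraction of rejections in $O(d)$ independent runs, Lemma~\ref{lem:ges} gives recovery from $O(dN^{6/7}/\tau^2)$ samples.
\end{remark}

\begin{remark}
The lower bound also applies to scores for continuous data. Add to each variable independent noise with a smooth density supported in $(0,1)$. This produces a smooth joint density with the same conditional independences, and the noise can be treated as part of the seed.
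\end{remark}

\section{Hard Instances}\label{sec:hard}

We now describe the construction behind Theorem~\ref{thm:lower}. Let $\cG_1$ and $\cG_2$ both contain the complete DAG on $(W_1,\dots,W_r,X)$, in this order. Their only other edges point into $Y$:
\[
\pa_Y^{\cG_1}=\bW\cup\{A\},\qquad \pa_Y^{\cG_2}=\{X,A\}.
\]
The role of $A$ is to create v-structures at $Y$, which removes the need for score equivalence. The theorem reduces to the following statement.

\begin{proposition}\label{prop:core}
For every $\eta>0$ there are $c>0$ and $K_0$ with the following property. Let $K\ge K_0$ and $n\le cK/(r^2\log K)$. Let $f_1(\bD_{\bW,A,Y},\omega)$ and $f_2(\bD_{X,A,Y},\omega)$ be any real statistics. Then for some $i\in\{1,2\}$ there is a strictly positive $P\in\cF(c/r^3)$, faithful to $\cG_i$, under which $\bbP(f_i>f_{3-i})\le1/2+\eta$.
\end{proposition}

We will arrange that each of $f_1$ and $f_2$ has nearly the same distribution under the two graphs. This alone is not enough. The two statistics are computed from the same rows, and their dependence could reveal the graph. Indeed, by Proposition~\ref{prop:upper}, the joint data do reveal it.

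The tool that closes this gap is the population measure $S$ behind the neural conditional dependence estimator of \citet{shen2022}. For finite-valued variables, $S(U,U'|Z)$ is the largest squared maximal correlation of $U$ and $U'$ given $Z=z$, over all $z$ of positive probability.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $P$ be the law of finite-valued variables $(U,U',Z)$, and let $\tilde P(u,u',z)=P(u,z)P(u'|z)$. For every $n$ and all real functions $f(\bD_{U,Z})$ and $g(\bD_{U',Z})$,
\[
\big|P^n(f>g)-\tilde P^n(f>g)\big|\le 2\,S(U,U'|Z)^{1/3}.
\]
\end{lemma}

The bound does not depend on $n$, so it holds even when $P$ and $\tilde P$ are easy to tell apart. The second tool is a pair of priors with matching moments.

\begin{lemma}\label{lem:moments}
There is an absolute constant $C_0\ge1$ such that, for every integer $L\ge2$ and every $B\ge1$, there are probability measures $\nu_1,\nu_2$ on $[0,\Lambda]$, $\Lambda=2BL^2$, with the following properties. They have the same moments up to order $L$, mean $1$, and second moment at most $2C_0B$. Moreover, $\nu_1(\{1\})\ge1/C_0$ and $\nu_2((0,B))=0$.
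\end{lemma}

Let $\theta\in(0,1/5]$, to be chosen in terms of $\eta$. Let $c_0\le1/100$ be a small absolute constant, fixed in Appendix~\ref{app:regular}. Put
\[
\alpha=\frac{c_0\theta^2}{r^2},\qquad L=\lceil\log_2K\rceil,\qquad B=\Big(\frac{8C_0}{\alpha}\Big)^2,\qquad \theta_1=\frac\theta8,\qquad\theta_2=\theta .
\]
With the measures of Lemma~\ref{lem:moments}, define
\begin{equation}\label{eq:b}
\kappa=\frac14\int\sqrt\lambda\,d\nu_1,\qquad b=\frac{\alpha\kappa}{1-(1-\alpha)\theta\theta_1}.
\end{equation}
Then $1/(4C_0)\le\kappa\le1/4$ and $\alpha\kappa\le b\le\alpha/2$, so that $b\sqrt B\ge2$.

Let $W_l$ take values in $\{0,\dots,k_l-1\}$, and let $X,A,Y$ take values in $\{-1,1\}$. We call the configurations $0,e_1,\dots,e_r$ of $\bW$ \emph{anchors}, where $e_l$ is the $l$th unit vector. The other $M=K-r-1$ configurations are \emph{light}. In model $i\in\{1,2\}$, each light $w$ receives a value $\lambda_w\sim\nu_i$ and a uniform sign $\xi_w$, all independently. Define three functions of $w$:
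\begin{center}
\begin{tabular}{lccc}
\toprule
$w$ & $q(w)$ & $\sigma(w)$ & $v(w)$\\
\midrule
$0$ & $(1-\alpha)/2$ & $-1$ & $-b\theta$\\
$e_l$ & $(1-\alpha)/(2r)$ & $1$ & $b\theta$\\
light & $\alpha(1+\lambda_w)/(2M)$ & $0$ & $\xi_w\sqrt{\lambda_w}/(1+\lambda_w)$\\
\bottomrule
\end{tabular}
\end{center}
Give weight $q(w)$ to $\bW=w$. Then generate $X$ and an unobserved sign $H$ with the following conditional means:
\begin{align*}
\text{Model 1:}\quad&\bbE[X|w]=\begin{cases}\theta_1\sigma(w),& w\text{ an anchor},\\ \xi_w/2,& w\text{ light},\end{cases}
&&\bbE[H|w,x]=v(w);\\
\text{Model 2:}\quad&\bbE[X|w]=v(w)/b,&&\bbE[H|w,x]=bx.
\end{align*}
All these means lie in $[-1/2,1/2]$. For light $w$ in model 2, this is because $\lambda_w=0$ or $\lambda_w\ge B$. Finally, let $A$ be an independent uniform sign, and generate $Y$ with conditional mean $(A+H)/4$.

This defines a random finite measure $\mu_i$. Let $P_i$ be its normalization. On the observed variables, $P_i$ is strictly positive and Markov to $\cG_i$. In both models $\bbE[H|w]=v(w)$.

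The anchors make every dependence easy to detect. The light configurations determine whether $\bW$ is more or less informative about $Y$ than $X$ is, and moment matching hides this from the columns $(\bW,A,Y)$. The next two lemmas make these claims precise. In them, $o(1)$ refers to $K\to\infty$ with $\theta$ fixed, uniformly in $r$ and the $k_l$. The constant $c_\theta>0$ depends only on $\theta$.

\begin{lemma}\label{lem:regular}
With probability $1-o(1)$, the distribution $P_i$ is faithful to $\cG_i$, belongs to $\cF(c_\theta/r^3)$, and satisfies $S(\bW,X|A,Y)\le20\theta^2$.
\end{lemma}

\begin{lemma}\label{lem:close}
Let $\tilde P_i(w,x,a,y)=P_i(w,a,y)P_i(x|a,y)$. If $n\le c_\theta K/(r^2\log K)$, then the total variation distance between the mixtures $\bbE[\tilde P_1^n]$ and $\bbE[\tilde P_2^n]$ is $o(1)$.
\end{lemma}

Thus the two models are indistinguishable after decoupling, and by Lemma~\ref{lem:decouple} a comparison of local scores hardly notices the decoupling.

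\section{Conclusion}

We have shown that requiring a decomposable score has a statistical cost. Without regularity assumptions, the standard GES cannot be made consistent even on a known list of six distributions. On finite alphabets, every decomposable score can need exponentially more samples than the reframed GES. The reframing therefore achieves guarantees that no choice of local scores can provide.

These are worst-case statements about sample size, and they do not concern running time. For more than three variables, Theorem~\ref{thm:lower} shows that the score itself is wrong. It does not exclude a heuristic search that reaches the true MEC by failing to optimize its score. It remains open whether Theorem~\ref{thm:six} holds for exact maximization without score equivalence.

\appendix
\section{Proofs}\label{app:proofs}

A \emph{cell} is an event that fixes the values of some subset of the observed variables. The whole space counts as a cell. We repeatedly use the following fact: if two distributions differ by at most $\epsilon$ on every cell, then each term of \eqref{eq:delta} differs by at most $4\epsilon$ between them.

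\subsection{Proof of Lemma~\ref{lem:chain}}

Relative to the empty graph, the true chain scores $J_{ab}+J_{bc}$. The rival chain $X_a-X_c-X_b$ scores $J_{ac}+J_{bc}$, which is at least as large. So exact maximization fails.

Now run the standard GES. If it makes no forward move, it outputs the empty graph. Otherwise, since $J_{ac}\ge J_{ab}$, we can break ties so that the first edge is $X_a-X_c$ or $X_b-X_c$. In both cases the rival chain is available at the second step. If the true chain is a best second move, then so is the rival, and we choose the rival. Whether or not a second move is made, the current MEC is now wrong and scores at least as high as the true one. Every later move strictly increases the score, so the true MEC is never reached. \qed

\subsection{Proof of Theorem~\ref{thm:six}}

Take a countably infinite family of independent fair bits. For an infinite list $\cA$ of distinct indices, let $U_\cA$ be the number whose binary digits are the corresponding bits. It is uniform on $[0,1]$ and determines these bits almost surely. Hence $U_\cA\indpt U_\cC$ if and only if $\cA\cap\cC=\emptyset$, and $U_\cA\indpt U_\cC\mid U_\cB$ if and only if $\cA\cap\cC\subseteq\cB$. It follows that three lists give a distribution faithful to a chain if two conditions hold:
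\begin{enumerate}[label=(\alph*)]
\item the intersection of the two end lists is nonempty and lies in the middle list;
\item each end list shares with the middle list an index that the other end list lacks.
\end{enumerate}

Call a pair of lists \emph{standard} if they agree in all even positions and have no other index in common. All standard pairs give the same law on $[0,1]^2$. Fix a standard pair $(\cA,\cB)$ that leaves infinitely many indices unused. For $j=1,2$, choose
\begin{itemize}
\item an infinite set $\cK_j$ and two indices $p_j,q_j$, all in $\cA\cap\cB$;
\item indices $a_j\in\cA\setminus\cB$ and $b_j\in\cB\setminus\cA$;
\item three infinite sets $\cN_j,\cN_j',\cN_j''$ of unused indices.
\end{itemize}
Make all these choices, for both values of $j$, pairwise disjoint. Define
\[
\cC_j=\cK_j\cup\{p_j,q_j,b_j\}\cup\cN_j,\qquad
\cB_j=\cK_j\cup\{p_j,a_j\}\cup\cN_j',\qquad
\cA_j=\cK_j\cup\{b_j\}\cup\cN_j''.
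\]
The intersection and both differences of $\cA_j$ and $\cB_j$ are infinite, so we can order them as a standard pair. Order $\cC_j$ arbitrarily. The six distributions are given by the rows below for $j=1,2$. The third and fourth columns verify (a) and (b). The last column gives an inequality that is necessary for recovery, by Lemma~\ref{lem:chain}.
\begin{center}
\begin{tabular}{lcllc}
\toprule
Lists of $(X_1,X_2,X_3)$ & Middle & Ends meet in & Indices for (b) & Needed\\
\midrule
$(\cA,\cB,\cC_j)$ & $X_2$ & $\cK_j\cup\{p_j,q_j\}$ & $p_{3-j},\ b_j$ & $J_{12}>J_{13}$\\
$(\cA,\cB_j,\cC_j)$ & $X_1$ & $\cK_j\cup\{p_j\}$ & $a_j,\ q_j$ & $J_{13}>J_{23}$\\
$(\cA_j,\cB_j,\cC_j)$ & $X_3$ & $\cK_j$ & $b_j,\ p_j$ & $J_{23}>J_{12}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proof}[Proof of (i)]
Generate all six samples from the same $n$ independent copies of the bits, and use the same seed for all of them. We name each column by its list. If all six needed inequalities hold, then for $j=1,2$,
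\[
F:=J_{12}(\cA,\cB)>J_{13}(\cA,\cC_j)>J_{23}(\cB_j,\cC_j)>J_{12}(\cA_j,\cB_j)=:F_j .
\]
Condition on the seed. The variables $F,F_1,F_2$ have the same law, because each comes from a standard pair. Moreover, $F_1$ and $F_2$ are independent, because they use disjoint sets of bits. If $t$ is a median of the common law, then
\[
\bbP\big(F>\max(F_1,F_2)\big)\le\bbP(F>t)+\bbP(F_1<t)\,\bbP(F_2<t)\le\tfrac12+\tfrac14 .
\]
Averaging over the seed, the six failure probabilities sum to at least $1/4$. So one of them is at least $1/24$.
\end{proof}

\begin{proof}[Proof of (ii)]
We use Theorems~2.1 and~2.2 of \citet{azadkia2021}. Suppose that the response variable is not almost surely a function of the conditioning variables, of which there may be none. Then their coefficient is nonnegative and vanishes exactly under conditional independence, and their estimator converges to it almost surely. The hypothesis holds here, since in each row of the table every list has an index that lies in neither of the other two. Take a positive threshold below all of the finitely many nonzero coefficients of the six distributions. Then the condition of Lemma~\ref{lem:ges} holds with probability tending to one.
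\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

For $\bZ\subseteq\bV$, let $\psi_\bZ$ be the Euclidean distance between the empirical and the true mass function of $\bZ$. Then $\bbE\psi_\bZ^2\le1/n$, and changing one row changes $\psi_\bZ$ by at most $\sqrt2/n$. McDiarmid's inequality gives $\bbP(\psi_\bZ>n^{-1/2}+t)\le e^{-nt^2}$. Take $t=\tau/20$ and a union bound over the $2^d$ subsets. With probability at least $1-\delta$, every cell probability is estimated within $\tau/10$. Then $|\hat\Delta-\Delta|\le0.4\tau$ for all triples, and Lemma~\ref{lem:ges} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We derive the theorem from Proposition~\ref{prop:core}, which is proved in Appendix~\ref{app:core}.

\begin{proof}[Proof of (i)]
Apply Proposition~\ref{prop:core} with $f_1=s(Y|\bW,A)$ and $f_2=s(Y|X,A)$. We obtain $i$ and $P$ such that $f_i\le f_{3-i}$ with probability at least $1/2-\eta$. Assume that this event occurs.

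Every edge at $Y$ in $\cG_i$ belongs to a v-structure that involves $A$. So in every DAG of the true MEC, $Y$ is a sink with parents $\pa_Y^{\cG_i}$. Replacing these parents by $\pa_Y^{\cG_{3-i}}$ gives a DAG whose score is at least as high. This DAG lacks an adjacency of $\cG_i$, so by faithfulness $P$ is not Markov to it.

Next, pass from $\pa_Y^{\cG_i}$ to $\bW\cup\{X,A\}$ by adding one variable at a time, and from there to $\pa_Y^{\cG_{3-i}}$ by deleting one variable at a time. Each added variable is independent of $Y$ given the current set. Each deleted variable is adjacent to $Y$ in $\cG_i$, and so is dependent on $Y$ given any set. A locally correct score would strictly decrease at every step, which contradicts $f_i\le f_{3-i}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Apply Proposition~\ref{prop:core} with $f_1$ the gain of the pair $(W_1,Y)$ and $f_2$ the gain of the pair $(X,Y)$. Marginalizing out $A$ does not change $\Delta$ on the remaining triples. The marginal is therefore in $\cF(\tau)$. It is faithful to $Y-W_1-X$ if $i=1$, and to $Y-X-W_1$ if $i=2$. By Lemma~\ref{lem:chain}, recovery requires $f_i>f_{3-i}$.
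\end{proof}

\subsection{Proof of Proposition~\ref{prop:entropy}}

Let $h(\bZ)$ be the entropy of $\bZ$, and put $\gamma=\tau^2/d^2$ and $\zeta=\gamma/(8d)$. By \citet[Theorem~1]{wu2016}, for $m\ge CN/\log N$ the entropy of a distribution on at most $N$ points can be estimated from $m$ samples with mean squared error $O\big((N/(m\log N))^2+(\log N)^2/m\big)$. So $O(\zeta^{-2}N/\log N)$ samples give error at most $\zeta$ with probability $3/4$. Taking medians over $O(d)$ batches yields estimates $\hat h(\bZ)$, each computed from $\bD_\bZ$, that are all within $\zeta$ with probability $0.9$. Assume that this event occurs, and define
\[
s(X_j|\bZ)=\hat h(\bZ)-\hat h(\bZ\cup\{X_j\})-\gamma|\bZ|.
\]
This score is unchanged by reversing a covered edge, so it is score-equivalent \citep{chickering2002}.

For any triple, the total variation distance between $p(x,y,z)$ and $p(x,z)p(y,z)/p(z)$ is at least $\Delta$. By Pinsker's inequality, the conditional mutual information of each triple is $0$ or at least $2\tau^2$. Adding a parent changes the score by the corresponding conditional mutual information minus $\gamma$, up to an error $4\zeta<\gamma$. So the score is locally correct.

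Up to an error $2d\zeta=\gamma/4$, the score of a DAG $\cG$ with $e(\cG)$ edges equals $-h(\bV)-R(\cG)-\gamma e(\cG)$, where
\[
R(\cG)=\sum_j\big[h(\pa_j^\cG\cup\{X_j\})-h(\pa_j^\cG)\big]-h(\bV).
\]
By the chain rule along a topological order, $R(\cG)$ is a sum of conditional mutual informations of triples. It is zero if $P$ is Markov to $\cG$, and at least $2\tau^2$ otherwise. In the second case $\cG$ scores below the true DAG, because penalties differ by at most $\tau^2/2$. In the first case, $\cG$ either lies in the true MEC or has more edges than the true DAG \citep[Theorem~4]{chickering2002}. If it has more edges, it scores lower by at least $\gamma/2$. \qed

\subsection{Proof of Lemma~\ref{lem:decouple}}

Let $\rho=S(U,U'|Z)^{1/2}$. If $\rho=0$ then $P=\tilde P$, so assume $\rho>0$. Condition on the column $\bD_Z$. Under $P^n$, the rows of $(\bD_U,\bD_{U'})$ are then independent pairs, each with maximal correlation at most $\rho$. The maximal correlation between the two sides of a sequence of independent pairs is the largest of the individual ones \citep{witsenhausen1975}. So $\bD_U$ and $\bD_{U'}$ have maximal correlation at most $\rho$. Under $\tilde P^n$, these two columns have the same marginal laws as under $P^n$ and are independent.

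Let $\Phi$ be the conditional distribution function of $f$. With an independent uniform variable $V$ on $[0,1]$, set
\[
R=\Phi(f-)+V\big(\Phi(f)-\Phi(f-)\big),\qquad R'=\Phi(g).
\]
Then $R$ is uniform on $[0,1]$, and $\{f>g\}=\{R>R'\}$ almost surely under both laws. In particular, $\tilde P^n(f>g)=\bbE[1-R']$.

Partition $[0,1]$ into $m$ intervals $I_j$ of length $1/m$, with left endpoints $t_j$, and let $\pi_j=\bbP(R'\in I_j)$. The function $\bbP(R>t\mid\bD_U)$ has mean $1-t$ and variance at most $1/4$. Therefore
\begin{align*}
P^n(R>R')\le\sum_jP^n(R>t_j,\ R'\in I_j)
&\le\sum_j\Big[(1-t_j)\pi_j+\frac\rho2\sqrt{\pi_j}\Big]\\
&\le\bbE[1-R']+\frac1m+\frac{\rho\sqrt m}2 .
\end{align*}
Using right endpoints gives the corresponding lower bound. For $m=\lceil\rho^{-2/3}\rceil$ the error is at most $2\rho^{2/3}$. Averaging over $\bD_Z$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}

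Let $T=\{1,4,9,\dots,L^2\}\cup\{2,3\}$. For $t\in T$, let $\ell_t=\prod_{u\in T\setminus\{t\}}u/(u-t)$. By Lagrange interpolation,
\begin{equation}\label{eq:lagrange}
\phi(0)=\sum_{t\in T}\ell_t\,\phi(t)\qquad\text{for every polynomial $\phi$ of degree at most $L+1$.}
\end{equation}
For $1\le j\le L$ we have
\[
\prod_{1\le u\le L,\ u\ne j}\frac{u^2}{|u^2-j^2|}=\frac{2\,(L!)^2}{(L-j)!\,(L+j)!}\le2,
\]
so $|\ell_{j^2}|\le12/|(j^2-2)(j^2-3)|$. Also, $|\ell_2|$ and $|\ell_3|$ are at most $3\prod_{u\ge2}(1-3/u^2)^{-1}<\infty$. Hence $\sum_tt|\ell_t|\le C_0$ for an absolute constant $C_0$.

Let $\ell_t^+$ and $\ell_t^-$ be the positive and negative parts of $\ell_t$. By \eqref{eq:lagrange}, $m:=\sum_t\ell_t^+=1+\sum_t\ell_t^-$, and so $1\le m\le C_0$. Define the probability measures
\[
\pi_1=\frac1m\Big(\delta_1+\sum_t\ell_t^-\delta_{1+Bt}\Big),\qquad \pi_2=\frac1m\sum_t\ell_t^+\delta_{1+Bt}
\]
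on $[1,\Lambda]$. By \eqref{eq:lagrange}, they have the same moments up to order $L+1$. Their common mean is at most $1+C_0B\le2C_0B$.

Let $\nu_i(d\lambda)=\lambda^{-1}\pi_i(d\lambda)$ on $[1,\Lambda]$, and put the remaining mass at $0$. For $j\ge1$, the $j$th moment of $\nu_i$ is the $(j-1)$th moment of $\pi_i$. This gives the claims on moments. Finally, $\nu_1(\{1\})=1/m\ge1/C_0$, and $\pi_2$ has no mass below $B$. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

In this proof and the next, $c$ and $C$ denote positive absolute constants that may change from line to line.

\paragraph{The mean measure.}
Let $Q_i=\bbE\mu_i$. Since $\nu_i$ has mean one, $Q_i$ is a probability measure that gives mass $\alpha$ to the light configurations. Under $Q_i$, the sign $A$ is independent of $(\bW,X,H)$, and $Y$ is generated from $(A,H)$ as before. By the symmetry of the signs $\xi_w$,
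\begin{equation}\label{eq:means}
\bbE_{Q_i}[X|\bW]=\theta_i\sigma(\bW),\qquad\bbE_{Q_i}[H|\bW]=b\theta\sigma(\bW).
\end{equation}
Under $Q_2$ we still have $\bbE[H|\bW,X]=bX$. Under $Q_1$, the covariance $\cov(X,H|\bW=w)$ is zero at anchors. At a light $w$ it equals $\bbE[q(w)v(w)\xi_w/2]/\bbE[q(w)]=\kappa$. Since $\sigma(\bW)$ has mean zero, \eqref{eq:b} gives
\begin{equation}\label{eq:same}
\bbE_{Q_i}X=\bbE_{Q_i}H=0,\qquad\bbE_{Q_1}[XH]=\alpha\kappa+(1-\alpha)b\theta\theta_1=b=\bbE_{Q_2}[XH].
\end{equation}

The following triples are d-separated in $\cG_i$:
\begin{itemize}
\item in both models, $A$ and one of $W_1,\dots,W_r,X$, given $\bZ$ with $Y\notin\bZ$;
\item in model 1, $X$ and one of $A,Y$, given $\bZ\supseteq\bW$;
\item in model 2, any $W_l$ and one of $A,Y$, given $\bZ$ with $X\in\bZ$.
\end{itemize}
We claim that every other triple has $\Delta\ge cb\theta^2/r$ under $Q_i$. Fix such a triple, and let $E_0$ be the event that $W_l=0$ for all $W_l\in\bZ$.

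\paragraph{The pairs $(W_l,W_m)$, $(W_l,X)$ and $(A,Y)$.}
Let $Q_i^0$ be the following law. The vector $\bW$ equals $0$ with probability $1/2$ and each $e_l$ with probability $1/(2r)$. We have $\bbE[X|\bW]=\theta_i\sigma(\bW)$, the sign $H$ is uniform and independent of $(\bW,X)$, and $A,Y$ are generated as before. The total variation distance between $Q_i$ and $Q_i^0$ is at most $\alpha+b\le2\alpha$. Under $Q_i^0$, the pair $(A,Y)$ is independent of $(\bW,X)$. For $W_l\notin\bZ$, a direct calculation under $Q_i^0$ gives
\begin{equation}\label{eq:anchor}
Q_i^0(E_0)^2\cov(\one\{W_l=1\},\sigma\mid E_0)=\frac1{2r},\qquad Q_i^0(E_0)^2\var(\sigma\mid E_0)\ge\frac1r .
\end{equation}

Consider the term of \eqref{eq:delta} in which both variables of the pair equal $1$, the event $E_0$ holds, and all other variables in $\bZ$ equal $1$. We bound its absolute value under $Q_i^0$.
\begin{itemize}
\item For $(W_l,W_m)$, the event $W_l=W_m=1$ is null, and each factor of the subtracted product is at least $1/(64r)$. The term is at least $(64r)^{-2}$.
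\item For $(W_l,X)$, conditioning on variables among $A,Y$ contributes a factor of at least $1/64$. By \eqref{eq:anchor}, the term is at least $\theta_i/(256r)$.
\item For $(A,Y)$, the covariance of the two indicators is $1/16$, and the conditioning event has probability at least $1/8$. The term is at least $2^{-10}$.
\end{itemize}
Passing to $Q_i$ changes each term by at most $8\alpha=8c_0\theta^2/r^2$. It changes the quantities in \eqref{eq:anchor} by at most $C\alpha$. We fix $c_0$ so small that none of these bounds loses more than half its value. The three terms are then at least $c\theta/r^2\ge cb\theta^2/r$. Writing $\cov_0$ and $\var_0$ for moments under $Q_i(\cdot|E_0)$, we also obtain, whenever $W_l\notin\bZ$,
\begin{equation}\label{eq:beta}
\beta_l:=\cov_0(\one\{W_l=1\},\sigma)\ge\frac1{4r},\qquad\var_0(\sigma)\ge\frac1{2r}.
\end{equation}

\paragraph{The pairs $(U,Y)$ and $(U,A)$ with $U\in\{W_1,\dots,W_r,X\}$.}
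Let $I=\one\{U=1\}$, and let $E$ be a cell that fixes the variables in $\bZ\setminus\{A,Y\}$. For $j=0,1$, put $p_j=Q_i(I=j,E)$ and $h_j=\bbE_{Q_i}[H\,\one\{I=j\}\one_E]$. Then
\[
Q_i(I=j,\ A=a,\ Y=y,\ E)=\frac{(4+ya)\,p_j+y\,h_j}{16}.
\]
Let $\Gamma=p_0h_1-p_1h_0=Q_i(E)^2\cov(I,H|E)$. From the display, the term of \eqref{eq:delta} at $E$, with all remaining variables of the triple equal to $1$, has the following absolute value:
\begin{itemize}
\item $|\Gamma|/8$ for $(U,Y)$ with $A\notin\bZ$;
\item $|\Gamma|/32$ for $(U,Y)$ with $A\in\bZ$;
\item $|\Gamma|/128$ for $(U,A)$ with $Y\in\bZ$.
\end{itemize}
We take $E=E_0$ if $X\notin\bZ$, and $E=E_0\cap\{X=x\}$ for a suitable $x$ otherwise. In both cases $Q_i(E)\ge1/10$. So it suffices to show that $\cov(I,H|E)\ge cb\theta^2/r$. Note that $Q_i(E_0)\ge1/3$ and $\var_0(X)\ge3/4$. Apart from the d-separated triples listed above, there are three cases.

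\emph{Case 1: $U=W_l$ and $X\notin\bZ$.} By \eqref{eq:means} and \eqref{eq:beta}, $\cov_0(I,H)=b\theta\beta_l\ge b\theta/(4r)$.

\emph{Case 2: $U=X$.} Here $\cov_0(I,H)=\cov_0(X,H)/2$. In model 2, $\cov_0(X,H)=b\var_0(X)\ge3b/4$. In model 1, conditioning on $\bW$ gives
\begin{equation}\label{eq:xh}
\cov_0(X,H)=\kappa\,Q_1(\bW\text{ is light}\mid E_0)+b\theta\theta_1\var_0(\sigma).
\end{equation}
Some $W_l$ lies outside $\bZ$, so by \eqref{eq:beta} this is at least $b\theta^2/(16r)$.

\emph{Case 3: $U=W_l$ and $X\in\bZ$, in model 1.} By \eqref{eq:xh}, $0\le\cov_0(X,H)\le3\alpha\kappa+b\le4b$. Since $X$ is binary, the average of $\cov(I,H\mid E_0,X=x)$ over the conditional law of $X$ equals
\[
\cov_0(I,H)-\frac{\cov_0(I,X)\cov_0(X,H)}{\var_0(X)}\ \ge\ b\theta\beta_l-\frac{\theta\beta_l}{8}\cdot4b\cdot\frac43=\frac{b\theta\beta_l}3 .
\]
So some value $x$ gives $\cov(I,H|E)\ge b\theta/(12r)$.

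This proves the claim. Since $b\ge\alpha/(4C_0)$, every triple outside the list has $\Delta\ge c\theta^4/r^3$ under $Q_i$.

\paragraph{Concentration.}
Since $r\le\log_2K$, we have $M\ge K/2$ for large $K$. For fixed $\theta$, the quantities $r$, $1/\alpha$ and $\Lambda$ are bounded by a power of $\log K$. For any event $E$, the mass $\mu_i(E)$ is a constant plus a sum of $M$ independent terms in $[0,\Lambda/M]$. Hoeffding's inequality gives
\[
\bbP\big(|\mu_i(E)-Q_i(E)|>K^{-1/4}\big)\le2\exp\big(-2MK^{-1/2}/\Lambda^2\big).
\]
Writing $|\mu_i|$ for the total mass, we also have
\begin{equation}\label{eq:normalize}
|P_i(E)-Q_i(E)|\le|\mu_i(E)-Q_i(E)|+\big||\mu_i|-1\big|.
\end{equation}
There are at most $27K^2$ cells. So with probability $1-o(1)$, the laws $P_i$ and $Q_i$ differ by at most $2K^{-1/4}$ on every cell and on the event that $\bW$ is light. Assume that this holds and that $K$ is large.

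Then every triple outside the list has $\Delta\ge c\theta^4/r^3$ under $P_i$, with a smaller $c$. Since $P_i$ is Markov to $\cG_i$, it follows that $P_i$ is faithful to $\cG_i$ and belongs to $\cF(c_\theta/r^3)$. Also, $P_i(\bW\text{ is light})\le2\alpha$.

\paragraph{The bound on $S$.}
Fix a value $z=(a,y)$, and let $m(w)=\bbE_{P_i}[X|w,z]$. At an anchor, $m(w)=\theta_1\sigma(w)$ in model 1. In model 2, Bayes' rule gives
\[
m(w)=\frac{\theta\sigma(w)+t}{1+\theta\sigma(w)t},\qquad t=\frac{yb}{4+ya},\qquad |t|\le\theta .
\]
In both models, $|m|\le3\theta$ at anchors. Since $P_i(z)\ge1/8$, the light configurations have conditional probability at most $16\alpha$. Hence $\bbE[m(\bW)^2|z]\le9\theta^2+16\alpha\le10\theta^2$, and $\var(X|z)\ge1-10\theta^2\ge1/2$. As $X$ is binary, the squared maximal correlation of $\bW$ and $X$ given $z$ is $\var(m(\bW)|z)/\var(X|z)\le20\theta^2$. \qed

\subsection{Proof of Lemma~\ref{lem:close}}

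Discarding rows cannot increase total variation distance. So it suffices to treat
\[
n=\Big\lfloor\frac{ML}{16e\,\alpha\Lambda}\Big\rfloor .
\]
Since $\Lambda=128C_0^2L^2/\alpha^2$, this $n$ is of order $\alpha M/L$. In particular, $n\ge c_\theta K/(r^2\log K)$ for large $K$, $n\to\infty$, and $n/M\to0$.

\paragraph{The columns $(\bW,A,Y)$.}
In both models, $\mu_i$ gives mass $q(w)(1\pm v(w))/2$ to the event $\{\bW=w,\ H=\pm1\}$. Given $\mu_i$, draw independent Poisson counts whose means are $2n$ times these masses. The counts at anchors have the same law in both models. After averaging over the prior, the pairs of counts at different configurations are independent.

Put $t=n\alpha/M\le L/(16e\Lambda)$. At a light configuration, the two means are $m_\pm=t(1+\lambda\pm\xi\sqrt\lambda)/2\ge0$. The probability of the counts $(j_+,j_-)$ is
\[
\sum_{j\ge0}\bbE\Big[\frac{(-t(1+\lambda))^j}{j!}\cdot\frac{m_+^{j_+}}{j_+!}\cdot\frac{m_-^{j_-}}{j_-!}\Big].
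\]
Averaging over $\xi$ removes the odd powers of $\sqrt\lambda$. So the summand is the expectation of a polynomial in $\lambda$ of degree at most $u=j+j_++j_-$. By Lemma~\ref{lem:moments}, the terms with $u\le L$ agree in the two models. For a given $u>L$, the multinomial theorem shows that the absolute values of all terms sum to at most
\[
\frac{\bbE(2t(1+\lambda))^u}{u!}\le\Big(\frac{4et\Lambda}{u}\Big)^u\le4^{-u}.
\]
The total variation distance at one configuration is thus at most $4^{-L}\le K^{-2}$. For all counts together, it is at most $1/K$.

Now list the Poisson points in uniformly random order, keep the first $n$, and generate $(A,Y)$ from $H$ in each row. This procedure is the same in both models. Since $|\mu_i|\ge1-\alpha$, the total count has conditional mean at least $3n/2$, so it is below $n$ with probability $o(1)$. Given $\mu_i$ and a total count of at least $n$, the output is an i.i.d.\ sample from $P_i$. Hence the two mixture laws of $\bD_{\bW,A,Y}$ are at distance $o(1)$.

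\paragraph{The column $X$.}
By \eqref{eq:same}, the pair $(X,H)$ has the same law under $Q_1$ and $Q_2$. So does $(X,A,Y)$, and we call its law $Q$. Let
\[
\bar P_i(w,x,a,y)=P_i(w,a,y)\,Q(x|a,y).
\]
A sample from $\bar P_i$ arises from $\bD_{\bW,A,Y}$ by a fixed randomization. So $\bbE[\bar P_1^n]$ and $\bbE[\bar P_2^n]$ are at distance $o(1)$. It remains to compare $\tilde P_i$ with $\bar P_i$.

We have $P_i(a,y)\ge1/8$, $Q(a,y)\ge1/8$ and $Q(x|a,y)\ge1/4$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
\mathrm{KL}(\tilde P_i\,\|\,\bar P_i)\le C\sum_{x,a,y}\big(P_i(x,a,y)-Q(x,a,y)\big)^2 .
\]
For any event $E$, the second moment bound in Lemma~\ref{lem:moments} yields
\[
\var\mu_i(E)\le M\Big(\frac{\alpha}{2M}\Big)^2\,\bbE(1+\lambda)^2\le\frac{C\alpha^2B}{M}\le\frac CM .
\]
Together with \eqref{eq:normalize}, this gives $\bbE\,\mathrm{KL}(\tilde P_i\|\bar P_i)\le C/M$. By the inequalities of Pinsker and Jensen, the distance between $\bbE[\tilde P_i^n]$ and $\bbE[\bar P_i^n]$ is at most $C\sqrt{n/M}=o(1)$. \qed

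\subsection{Proof of Proposition~\ref{prop:core}}\label{app:core}

Choose $\theta\le1/5$ such that $4(20\theta^2)^{1/3}\le\eta$, and let $c$ be the smaller of the constants $c_\theta$ in Lemmas~\ref{lem:regular} and~\ref{lem:close}. Call $P_i$ \emph{regular} if it satisfies the conclusions of Lemma~\ref{lem:regular}.

Fix the seed. Apply Lemma~\ref{lem:decouple} with $U=\bW$, $U'=X$ and $Z=(A,Y)$, to $(f_1,f_2)$ in model 1 and to $(-f_1,-f_2)$ in model 2. For regular $P_i$ this gives
\[
P_i^n(f_i>f_{3-i})\le\tilde P_i^n(f_i>f_{3-i})+\eta/2 .
\]
Regularity has probability $1-o(1)$, and the events $\{f_1>f_2\}$ and $\{f_2>f_1\}$ are disjoint. Therefore Lemma~\ref{lem:close} yields
\begin{align*}
\sum_{i=1}^2\bbE\big[P_i^n(f_i>f_{3-i})\mid P_i\text{ regular}\big]
&\le\bbE[\tilde P_1^n](f_1>f_2)+\bbE[\tilde P_2^n](f_2>f_1)+\eta+o(1)\\
&\le1+\eta+o(1).
\end{align*}
The $o(1)$ term does not depend on $f_1$, $f_2$ or the seed. Choose $K_0$ so that it is at most $\eta$, and average over the seed. One of the two summands is then at most $1/2+\eta$. For that $i$, some regular realization of $P_i$ satisfies $\bbP(f_i>f_{3-i})\le1/2+\eta$. \qed

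\end{document}
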